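# The Price of Memorylessness in Reinforcement Learning with Non-Cumulative Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a deterministic Markov decision process (MDP), many non-cumulative objectives can be optimized by replacing the sum in the Bellman update with another operation. On a stochastic MDP this update is biased, and an optimal policy may need to remember past rewards. This paper asks whether any other policy without memory has a better worst-case guarantee. For the *bottleneck* objective the answer is no. With rewards in $[0,1]$, the greedy policy of the biased update earns at least $x+(1-x)\ln(1-x)$ from every state of optimal value $x$, and we prove that no memoryless policy can improve this curve at any $x$. The price of memorylessness is therefore exactly $1/e$. For the *maximum reward* objective the biased update is again exactly optimal, even against policies designed for a known start state. For the *harmonic mean* objective it is not: the best guarantee at $x$ is of order $x^2\ln(1/x)$, and a different operation attains it. Finally, acting greedily on unbiased Monte-Carlo values of the bottleneck carries no guarantee at all.

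## I. Introduction

The rate of a multi-hop route is the rate of its weakest link. Motivated by such objectives, Cui and Yu [1] replace the sum in the Bellman update by a general operation, with the minimum, the maximum and the harmonic mean as examples. The maximum had appeared earlier in [2], [3]. Under a monotonicity and a Lipschitz condition, they prove that the greedy policy is optimal on deterministic MDPs. They also observe that it can be suboptimal on stochastic MDPs, where the operation need not commute with the expectation.

Later work restores optimality by adding a summary of past rewards to the state [4], [5], or extends the recursion to richer statistics [6]. In particular, Nägele *et al.* [5] give a two-step bottleneck problem on which the update of [1] fails. Objectives that admit exact dynamic programming or optimal memoryless policies are studied in [7], [8]. For other non-additive objectives, curvature-dependent guarantees appear in [9], and a constant-factor gap between Markov and history-dependent policies appears in [10].

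These results leave open where the loss in [1] comes from. The update solves the wrong equation, and it also produces a policy that depends only on the current state. The second feature is often a design constraint, as in a routing table shared by all packets. If this constraint is kept, can solving the right problem give a better guarantee than solving the wrong equation?

In this paper, we answer this question for all three objectives of [1]. The competing memoryless policies may randomize, may be computed from the full model with unlimited effort, and may even observe the time step.

- For the bottleneck objective, the guarantee of the update of [1] is the best possible at every optimal value. This holds for the reward set $[0,1]$ and for every finite subset containing $0$ and $1$.
- For the maximum reward objective, the same holds even if the competitor is judged from a single known start state.
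- For the harmonic mean objective, the update of [1] can be beaten by an unbounded factor. We determine the best guarantee up to a constant factor.

The guarantees of the minimum and maximum updates are controlled versions of the prophet inequality of Hill and Kertz [11], whose extremal distributions we also use. That inequality compares two values of one stochastic process and places no limit on other policies. Our main contribution is the converse, namely MDPs on which *every* memoryless policy suffers the same loss. One of our constructions adapts the trees with which Kiefer *et al.* [12] showed that Markov strategies do not suffice for Büchi objectives. Its analysis borrows the conductance estimate for tree percolation of Lyons [13].

Section II formulates the problem, and Section III states the results. Section IV compares the generalized update with the Monte-Carlo method on a routing example. Section V concludes, and the appendices contain the proofs.

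## II. Memoryless Control Formulation

### A. Generalized Bellman Updates

An MDP has finitely many states and actions. Taking action $a_t$ in state $s_t$ draws the pair $(r_t,s_{t+1})$ from a finitely supported distribution, with $r_t$ in a reward set $\mathcal R$. We assume that every policy reaches a terminal state $\dagger$ almost surely from every state. As in the routing experiments of [1], there is no discounting. The objective of an episode is

$$u=g\big(r_1,g(r_2,\dots,g(r_T,v_0)\dots)\big)\in[0,1],$$

where the operation $g$ and the terminal value $v_0$ are as follows.

| Objective | $g(r,z)$ | $v_0$ | Neutral reward |
|---|---|---|---|
| Bottleneck | $\min(r,z)$ | $1$ | $1$ |
| Maximum | $\max(r,z)$ | $0$ | $0$ |
| Harmonic mean | $(1/r+1/z)^{-1}$ | $1$ | $\infty$ |

A neutral reward leaves $u$ unchanged. In our constructions, every unspecified reward is neutral.

The generalized Bellman equation of [1], written for state values, is

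$$V(s)=\max_a\ \mathbb E\big[g(r,V(s'))\mid s,a\big],\qquad V(\dagger)=v_0. \tag{1}$$

By Brouwer's theorem it has a solution with values in $[0,1]$. A *greedy policy* selects a maximizing action in every state, with ties broken arbitrarily. As in [1], we call it *Q-Min* when $g=\min$. We call it *Q-Max* when $g=\max$.

### B. Guarantees for Memoryless Policies

Let $J^\pi(s)$ be the true expectation of $u$ when policy $\pi$ starts from $s$. Let $J^*(s)$ be its supremum over all policies, including history-dependent ones. A policy is *memoryless* if its action distribution depends only on the current state.

A *guarantee* is a continuous nondecreasing function $f:[0,1]\to[0,1]$. A policy $\pi$ *meets* $f$ if

$$J^\pi(s)\ge f\big(J^*(s)\big)\quad\text{for every state } s.$$

The guarantee is *attainable* if every MDP has a memoryless policy that meets it. On deterministic MDPs, greedy policies meet $f(x)=x$.

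All our hard instances are acyclic, so the impossibility results extend to policies that observe the time step. To see this, arrange the states in layers and insert neutral single-action states so that every transition advances exactly one layer. Then give each original state a neutral lead-in from the first layer. In an episode starting from the first layer, the state determines the time.

## III. Optimal Guarantees with Generalized Bellman Updates

In Sections III-A and III-B, $\mathcal R$ is either $[0,1]$ or a finite subset of it containing $0$ and $1$. We write $\lfloor y\rfloor$ and $\lceil y\rceil$ for $y$ rounded down and up to an element of $\mathcal R$, and $z^+=\max(z,0)$.

### A. Bottleneck Reward Objective

Define

$$f_{\min}(x)=\int_0^1\Big(1-\frac{1-x}{1-\lfloor y\rfloor}\Big)^+dy. \tag{2}$$

For $\mathcal R=[0,1]$ this equals $x+(1-x)\ln(1-x)$.

**Theorem 1.** *For the bottleneck objective:*

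*(a) Q-Min meets $f_{\min}$ on every MDP.*

*(b) For every $x\in[0,1]$ and $\eta>0$, there is an acyclic MDP on which every memoryless policy $\pi$ has a state $s$ with*

$$J^*(s)\ge x-\eta,\qquad J^\pi(s)\le f_{\min}(x)+\eta.$$

*Consequently, every attainable guarantee satisfies $f\le f_{\min}$ pointwise.*

Appendix A contains the proof. Part (b) rules out even a trade-off: a policy cannot guarantee more than Q-Min at one value of $x$ by giving up all other values. For $\mathcal R=[0,1]$, maximizing $x-f_{\min}(x)$ gives

$$\sup_{\text{MDP}}\ \inf_{\pi\text{ memoryless}}\ \max_s\ \big(J^*(s)-J^\pi(s)\big)=\frac1e,$$

and Q-Min achieves this bound. The corresponding value is $1/4$ for $\mathcal R=\{0,\frac12,1\}$ and $0$ for $\mathcal R=\{0,1\}$.

The construction is a ladder. At each rung the agent may leave for a gamble, or accept a mediocre reward and a small chance of finishing safely. An agent that has already received the mediocre reward loses nothing by receiving it again, but a memoryless agent cannot tell whether it has. Whatever the policy does, there is a rung from which it suffers both the mediocre reward and the gamble.

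The state $s$ in part (b) must be allowed to depend on $\pi$. Indeed, let $\mathcal R=[0,1]$, fix $s$, and let $p(y)$ be the largest achievable probability of $u\ge y$. By the case $\mathcal R=\{0,1\}$ of part (a), Q-Min achieves $p(y)$ when run on the rewards $\mathbf 1\{r\ge y\}$. The best threshold thus earns at least $a=\max_y y\,p(y)$, while

$$J^*(s)\le\int_0^1\min(1,a/y)\,dy=a-a\ln a.$$

For small $x$ this beats $f_{\min}(x)\sim x^2/2$.

### B. Maximum Reward Objective

For the maximum reward, knowing the start state does not help. Define

$$H(v)=\int_0^1\min\Big(1,\frac{v}{\lceil y\rceil}\Big)dy,\qquad f_{\max}=H^{-1}. \tag{3}$$

The function $H$ is an increasing bijection of $[0,1]$. For $\mathcal R=[0,1]$ it equals $v-v\ln v$.

**Theorem 2.** *For the maximum reward objective:*

*(a) Q-Max meets $f_{\max}$ on every MDP.*

*(b) For every $v\in[0,1]$ and $\eta>0$, there are an acyclic MDP and a state $s$ such that a policy with one bit of memory earns at least $H(v)-\eta$ from $s$, while every memoryless policy earns at most $v+\eta$ from $s$.*

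*Consequently, every attainable guarantee satisfies $f\le f_{\max}$ pointwise.*

Appendix B contains the proof. For $\mathcal R=[0,1]$ the worst-case loss is again $1/e$, reached at $v=1/e$.

With $g=\max$, equation (1) values a state as if the agent had to choose between keeping the current reward and continuing. The true objective allows it to do both. Our construction hides each reward in a maze that a memoryless agent can search or escape, but is very unlikely to do both. This makes the fictitious choice in (1) a real one.

### C. Harmonic Mean Reward Objective

Here $\mathcal R=[0,\infty]$ and $u=(1+\sum_t1/r_t)^{-1}$. As in [1], the number of rewards is omitted from the numerator. The terminal value $1$ keeps $u$ in $[0,1]$, and a zero reward forces $u=0$.

**Theorem 3.** *For the harmonic mean objective and $0<x\le1/2$:*

*(a) There are an MDP, a greedy policy $\pi$ of (1), and a state $s$ with $J^*(s)=x$ and $J^\pi(s)<4x^2$.*

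*(b) Let $\lambda=\frac x2\ln\frac2x$, and replace $g$ in (1) by $h(r,z)=e^{-\lambda/r}z$. On every MDP, the resulting greedy policies meet $f(y)=\lambda(y-x/2)^+$. In particular, $f(x)=\frac14x^2\ln\frac2x$.*

*(c) Every attainable guarantee satisfies $f(x)\le18x^2\ln\frac1x$.*

Appendix C contains the proof. The best guarantee at $x$ is thus $\Theta(x^2\ln(1/x))$. The operation that defines the objective misses it by an unbounded factor as $x\to0$. The operation $h$, which is tuned to $x$, attains it and still satisfies both conditions of [1]: it is nondecreasing and 1-Lipschitz in $z$.

## IV. Application to Bottleneck Routing

### A. Problem Setup

The experiments of [1] compare Q-Min with the Monte-Carlo method *Q-MC* of [14]. Q-MC estimates the true expected bottleneck of the remaining route, so it never exchanges a minimum with an expectation. With exact estimates, its fixed points are the policies $\pi$ that are greedy with respect to their own action values $\mathbb E^\pi[u\mid s,a]$. One might expect such policies to be safer on stochastic MDPs.

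Fix $0<x<q<1$, and consider a line of nodes $s_0=\dagger,s_1,\dots,s_n$. At $s_k$ the agent has two actions:

- *Relay* to $s_{k-1}$ over a link of rate $x$.
- *Transmit directly* to $\dagger$, at rate $1$ with probability $q^k$ and at rate $0$ otherwise.

Relaying throughout shows that $J^*(s_k)\ge x$.

### B. Comparison of Q-Min and Q-MC

Q-MC transmits directly from every node. This follows by induction on $k$, since relaying once and then following that policy has true value $xq^{k-1}<q^k$. It therefore earns $q^n$ from $s_n$, which tends to $0$. Since $x$ can be arbitrarily close to $1$, Q-MC meets no nonzero guarantee.

For Q-Min, equation (1) gives $V(s_k)=\max(x,q^k)$. It transmits directly only when $q^k\ge x$, so it earns at least $x^2$ from every node. With $x=0.9$, $q=0.91$ and $n=50$, the values from $s_n$ are as follows.

| Policy | Expected bottleneck rate |
|---|---|
| Optimal | $0.9$ |
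| Q-Min | $0.9\times0.91=0.819$ |
| Q-MC | $0.91^{50}\approx0.009$ |

## V. Conclusion

For the bottleneck and maximum reward objectives, the bias of the generalized Bellman update costs nothing in the worst case beyond the cost of having no memory. For the harmonic mean, a different operation is better and is optimal up to a constant factor. These are worst-case statements for undiscounted episodes, and our hard instances grow rapidly as $\eta\to0$. The exact guarantees for a fixed discount factor, and for the bottleneck objective from a single known start state, are not determined here.

## Appendix A: Proof of Theorem 1

In all appendices, we extend each episode beyond $\dagger$ by a neutral self-loop. We use Ville's inequality: a nonnegative supermartingale $(Z_t)$ satisfies $\mathbb P(\sup_tZ_t\ge c)\le\mathbb EZ_0/c$ for every $c>0$. Distances between distributions are in total variation.

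**Lemma 1.** *Let $L$ be a state of an acyclic MDP with the bottleneck objective, let $r\in\mathcal R$, and let $0<\delta<1$. One can add finitely many states, preserving acyclicity and the actions of the old states, so that every memoryless policy $\pi$ has a new state $c$ with the following properties:*

1. *$J^*(c)\ge\min(J^*(L),\,r-\delta)$.*
2. *The law of $u$ from $c$ under $\pi$ is within $3\delta$ of the law of $\min(r,u')$, where $u'$ is the objective obtained by $\pi$ from $L$.*

*Proof.* Choose $n$ with $(1-\delta^2)^n\le\delta$. Put $c_0=L$ and add states $c_1,\dots,c_n$. At each new state $c_k$, the action *wait* pays $r$ and moves to $\dagger$ with probability $\delta^2$, and to $c_{k-1}$ otherwise. For $k<n$, there is also an action *leave*, which moves to $L$.

Every new state has property 1. For $k<n$, the agent can leave. From $c_n$, waiting throughout gives $u=r$ with probability at least $1-\delta$.

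Let $\theta_j$ be the probability that $\pi$ waits at $c_j$. Let $k$ be the least index with $\theta_k>1-\delta$, which exists because $\theta_n=1$. Let $a_j$ be the probability that $\pi$, started at $c_j$, terminates without visiting $L$. Then $a_0=0$, and

$$a_j\le(1-\delta)(\delta^2+a_{j-1})\qquad(1\le j<k).$$

Since $(1-\delta)(\delta^2+\delta)\le\delta$, induction gives $a_{k-1}\le\delta$.

From $c_k$, the policy therefore receives $r$ and later reaches $L$ with probability at least $(1-\delta)^2(1-\delta^2)\ge1-3\delta$. Because $\pi$ is memoryless, conditionally on this event $u$ has the law of $\min(r,u')$. Hence $c_k$ has property 2. ∎

**Proof of part (a).** Start from $s_1=s$ and define

$$X_t=\min\big(r_t,V(s_{t+1})\big),\qquad U_t=\min\big(r_1,\dots,r_t,V(s_{t+1})\big),$$

with $X_0=U_0=V(s)$. Let $\mathcal F_{t-1}$ be the history up to and including $s_t$. By (1), every policy satisfies $\mathbb E[X_t\mid\mathcal F_{t-1}]\le V(s_t)$, with equality for Q-Min.

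Since $U_t=\min(r_1,\dots,r_{t-1},X_t)$, Jensen's inequality gives

$$\mathbb E[U_t\mid\mathcal F_{t-1}]\le\min\big(r_1,\dots,r_{t-1},V(s_t)\big)=U_{t-1}.$$

Almost surely $U_t=u$ for all large $t$. Bounded convergence gives $J^*(s)\le V(s)$.

Under Q-Min, $\mathbb E[X_t\mid\mathcal F_{t-1}]=V(s_t)\ge X_{t-1}$. Thus $1-X_t$ is a nonnegative supermartingale. For $y<1$, the event $u\le y$ implies that $X_t\le r_t\le\lfloor y\rfloor$ for some $t$. Ville's inequality gives

$$\mathbb P(u\le y)\le\frac{1-V(s)}{1-\lfloor y\rfloor}.$$

Integrating $\mathbb P(u>y)$ over $y$ yields $J^\pi(s)\ge f_{\min}(V(s))\ge f_{\min}(J^*(s))$. ∎

**Proof of part (b).** First let $\mathcal R=\{0=y_0<\dots<y_N=1\}$, and fix $\delta\in(0,1)$. For $z\in[0,1]$, let $\nu_z$ be the distribution on $\mathcal R$ with

$$\nu_z([0,y_j])=\min\Big(1,\frac{1-z}{1-y_j}\Big)\qquad(j<N).$$

By (2), its mean is $f_{\min}(z)$. For $z\in[y_i,y_{i+1}]$, put $p=(1-z)/(1-y_i)$. Comparing distribution functions shows that

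$$Y\sim p\,\nu_{y_i}+(1-p)\,\nu_1\quad\Longrightarrow\quad\min(y_{i+1},Y)\sim\nu_z, \tag{4}$$

where $\nu_1$ is the point mass at $1$.

Say that $z$ is *forced with error $\epsilon$* if there is an acyclic MDP on which every memoryless policy has a state $s$ such that $J^*(s)\ge z-\delta$ and the policy's law of $u$ from $s$ is within $\epsilon$ of $\nu_z$. A state that pays $0$ and terminates shows that $0$ is forced with error $0$.

Suppose that $y_i$ is forced with error $\epsilon$, and let $z\in[y_i,y_{i+1}]$. For *every* state $s$ of the corresponding MDP, add a state $L_s$ that moves to $s$ with probability $p$ and to $\dagger$ otherwise. Apply Lemma 1 to each $L_s$ with $r=y_{i+1}$.

Given a memoryless policy on the enlarged MDP, choose $s$ by applying the hypothesis to its restriction to the old states. Then

$$J^*(L_s)\ge p(y_i-\delta)+1-p\ge z-\delta.$$

Since $r\ge z$, Lemma 1 supplies a state $c$ with $J^*(c)\ge z-\delta$. By (4), the policy's law of $u$ from $c$ is within $\epsilon+3\delta$ of $\nu_z$.

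By induction, every $x\in[0,1]$ is forced with error $3N\delta$. Taking $3N\delta\le\eta$ proves the claim for finite $\mathcal R$.

For $\mathcal R=[0,1]$, use rewards from a sufficiently fine uniform grid. The value of (2) for the grid converges to its value for $[0,1]$ by bounded convergence. The final assertion of the theorem follows by letting $\eta\to0$ and using the continuity of $f$. ∎

## Appendix B: Proof of Theorem 2

A *maze* is an acyclic part of an MDP with an entrance and some distinguished single-action states, called *leaves*. Every passage through it ends at either its *exit* or its *trap*.

**Lemma 2.** *For every $0<\delta<1$, there is a maze with the following properties:*

1. *From the entrance and from every leaf, the agent can reach the exit with certainty.*
2. *From the entrance, a policy with one bit of memory visits a leaf and reaches the exit with probability at least $1-\delta$.*
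3. *From the entrance, every memoryless policy visits a leaf and reaches the exit with probability at most $\delta$.*

*Proof.* Choose integers $n\ge4/\delta^2$ and $d$ with $n(3/4)^d\le\delta/2$. Put $\epsilon=n^{-3/2}$.

A *room* of height $0$ is a leaf. A room of height $k\ge1$ is a sequence of $d$ doors, each leading to its own room of height $k-1$. On arrival at a door, the agent finds it unlocked with probability $1/4$, in which case it chooses whether to enter.

- If it does not enter, it moves to the next door.
- If it enters, it falls into the trap with probability $\epsilon$. Otherwise it starts the room behind the door, and on leaving that room it moves to the next door.

After the last door, the agent leaves the room. The state records only the current position, not which earlier doors were entered. The maze is a room of height $n$.

Declining every door proves property 1. For property 2, enter every unlocked door until a leaf is visited, and decline all doors afterwards. This fails with probability at most $n\epsilon+n(3/4)^d\le\delta$.

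For property 3, fix a memoryless policy. For each room, let $b>0$ be the probability of passing through it without being trapped. Let $t$ be the conditional probability of visiting one of its leaves, given such a passage. Define

$$D=-\ln b,\qquad\alpha=-\ln(1-t).$$

We claim that every room of height $k$ satisfies

$$k^2\alpha\le4D/\epsilon. \tag{5}$$

For a leaf, $D=0$ and $\alpha=\infty$, and (5) holds with the convention $0\cdot\infty=0$.

Let $k\ge1$, and use the index $i$ for the room behind door $i$. On reaching this door, the policy enters with a probability $p_i\le1/4$ that does not depend on the past. Put

$$w_i=(1-\epsilon)b_i,\qquad\beta_i=1-p_i+p_iw_i,\qquad q_i=\frac{p_iw_i}{\beta_i}\le p_i.$$

Here $\beta_i$ is the probability of getting past door $i$, and $q_i$ is the probability of having entered it, given that the agent gets past. By the Markov property,

$$b=\prod_i\beta_i,\qquad1-t=\prod_i(1-q_it_i).$$

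Since $1/\beta_i=1-q_i+q_i/w_i$, concavity of the logarithm gives

$$D\ge\sum_iq_i\ln\frac1{w_i}\ge\sum_iq_i(D_i+\epsilon). \tag{6}$$

The inequality $-\ln(1-z)\le z/(1-z)$ and the bound $q_i\le1/4$ give

$$\alpha\le\sum_iq_i\,\frac{t_i}{1-t_i/4}. \tag{7}$$

We also have

$$k^2\,\frac{t_i}{1-t_i/4}\le(k-1)^2\alpha_i+4. \tag{8}$$

This is immediate if $k=1$ or $t_i=0$. Otherwise $0<\alpha_i<\infty$, and

$$\frac1{t_i}-\frac14=\frac14+\frac12\coth\frac{\alpha_i}2\ge\frac14+\frac1{\alpha_i}.$$

Then (8) follows from the Cauchy–Schwarz inequality in the form

$$k^2\le\big((k-1)^2\alpha_i+4\big)\Big(\frac1{\alpha_i}+\frac14\Big).$$

Combining (7), (8), the induction hypothesis and (6), in this order, gives

$$k^2\alpha\le\frac4\epsilon\sum_iq_i(D_i+\epsilon)\le\frac{4D}\epsilon.$$

This proves (5). For the whole maze, the probability in property 3 is therefore

$$bt\le e^{-D}\alpha\le\frac{4De^{-D}}{\epsilon n^2}\le\frac2{\sqrt n}\le\delta.\qquad∎$$

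**Proof of part (a).** Define $X_t$ and $U_t$ as in Appendix A, with maxima in place of minima. Under every policy,

$$\mathbb E[X_t\mid\mathcal F_{t-1}]\le V(s_t)\le X_{t-1}.$$

Since $X_t\ge r_t$, Ville's inequality gives $\mathbb P(u\ge y)\le V(s)/\lceil y\rceil$ for $0<y\le1$. Integrating gives $J^*(s)\le H(V(s))$.

Under Q-Max, $\mathbb E[X_t\mid\mathcal F_{t-1}]=V(s_t)$, so Jensen's inequality makes $U_t$ a submartingale. Hence $J^\pi(s)\ge V(s)\ge f_{\max}(J^*(s))$. ∎

**Proof of part (b).** As before, it suffices to treat $\mathcal R=\{0=y_0<\dots<y_N=1\}$. Let $\mu_v$ be the distribution on $\mathcal R$ with $\mu_v([y_j,1])=\min(1,v/y_j)$ for $j\ge1$. By (3), its mean is $H(v)$. For $v\in[y_{i-1},y_i)$ and $p=v/y_i$, we have

$$Y\sim p\,\mu_{y_i}+(1-p)\,\mu_0\quad\Longrightarrow\quad\max(y_{i-1},Y)\sim\mu_v, \tag{9}$$

where $\mu_0$ is the point mass at $0$.

We construct states $\sigma(v)$ by downward induction on $i$. The state $\sigma(1)$ pays $1$ and terminates. For $v\in[y_{i-1},y_i)$, let $\sigma(v)$ be the entrance of a fresh maze from Lemma 2. Its leaves pay $y_{i-1}$, and its trap terminates the episode. Its exit moves to $\sigma(y_i)$ with probability $p$ and terminates otherwise.

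An episode meets at most $N$ mazes. Use the policy of property 2 in each, resetting its bit at each exit. By (9), the resulting law of $u$ is within $N\delta$ of $\mu_v$. This policy earns at least $H(v)-N\delta$.

Now let $\pi$ be memoryless. In the first maze, it visits a leaf and exits with probability at most $\delta$. If it is trapped, it earns at most $y_{i-1}$. If it exits without visiting a leaf, its conditional expected objective is $pJ^\pi(\sigma(y_i))$. Therefore

$$J^\pi(\sigma(v))\le\delta+\max\big(y_{i-1},\,pJ^\pi(\sigma(y_i))\big).$$

Since $y_{i-1}\le v=py_i$, induction gives $J^\pi(\sigma(v))\le v+N\delta$. Taking $N\delta\le\eta$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

The next lemma prevents a randomized policy from hedging between two alternatives at every state.

**Lemma 3.** *Let $L_1,L_2$ be states of an acyclic MDP, and let $0<\delta<1$. One can add an acyclic component with neutral rewards, leading to $L_1$, to $L_2$ or to a trap, with the following property. Every memoryless policy has a state in the component from which either of $L_1,L_2$ can be reached with probability at least $1-\delta$, while the policy itself leaves for one of the two with probability at most $\delta$.*

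*Proof.* Take the maze of Lemma 2 with parameter $\delta^2$. Connect its exit to $L_2$, and give each leaf an extra action leading to $L_1$. From the entrance and from every leaf, either target can be reached with probability at least $1-\delta$.

If the policy visits a leaf from the entrance with probability at most $\delta$, choose the entrance. Otherwise, choose a leaf from which it reaches the exit with probability at most $\delta$. If there were no such leaf, the policy would visit a leaf and exit with probability greater than $\delta^2$. Disabling the extra actions could only increase that probability, contradicting Lemma 2. ∎

Below, $\ell_p$ denotes a single-action state that terminates the episode, paying the neutral reward with probability $p$ and $0$ otherwise. Both its true value and its value under (1) equal $p$.

**Proof of part (a).** Let $s$ have two actions. The first moves to $\ell_x$. The second pays $2x$ and moves to $\ell_{2x}$. Since $g(2x,2x)=x$, both are greedy. Their true values are $x$ and $4x^2/(1+2x)\le x$, so the greedy policy that takes the second action proves the claim. ∎

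**Proof of part (b).** Let $\psi(u)=e^{\lambda-\lambda/u}=\prod_te^{-\lambda/r_t}$, and let $V$ solve (1) with $h$ in place of $g$. The process

$$V(s_{t+1})\prod_{i\le t}e^{-\lambda/r_i}$$

is a bounded supermartingale under every policy and a martingale under a greedy policy $\pi$. Hence $\pi$ maximizes $\mathbb E\psi(u)$ over all policies, from every state.

Note that $\lambda<1$. The ratio $\psi(u)/u$ increases up to $u=\lambda$ and decreases afterwards, with maximum $e^{\lambda-1}/\lambda\le1/\lambda$. It equals $e^\lambda$ at $u=x/2$ and $1$ at $u=1$, so it is at least $1$ between these points. Therefore

$$u-x/2\le\psi(u)\le u/\lambda\qquad(0\le u\le1).$$

It follows that $J^\pi(s)\ge\lambda\,\mathbb E^\pi\psi(u)\ge\lambda(J^*(s)-x/2)$. ∎

**Proof of part (c).** Put $k=\lceil2\log_2(1/x)\rceil$, where the ceiling is now the usual one, and put $r=kx/(1-x)$. An episode with at most $k$ rewards equal to $r$, and all others neutral, has $u\ge x$.

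Fix $0<\delta<1/k$. Call a state $s$ *bad* for $\pi$ if

$$J^*(s)\ge(1-k\delta)x,\qquad J^\pi(s)\le2xr+(r+1)\delta.$$

Say that $s$ has *rank $j$* for $\pi$ if both of the following hold:

- From $s$, some policy receives exactly $j$ rewards $r$, and otherwise only neutral rewards, with probability at least $1-j\delta$.
- From $s$, the policy $\pi$ avoids the reward $0$ with probability at most $2^{-j}+\delta$.

We show by induction on $j\le k$ that there is an acyclic MDP on which every memoryless policy has a bad state or a state of rank $j$. The terminal state has rank $0$.

Suppose the claim holds for some $j<k$, and put $M=\max(x,2^{-j-1})$. For every existing state $s$, add a state $L_1$ that pays $r$ and moves to $s$, and a state $L_2=\ell_{2^{-j-1}}$. Join them by the component of Lemma 3, with a trap that pays $0$ and terminates. Give each state of that component a new predecessor, which moves to it with probability $x/M$ and otherwise pays $0$ and terminates.

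Let $\pi$ be memoryless with no bad state among the old states. Choose an old state $s$ of rank $j$, and let $s'$ be the state that Lemma 3 supplies in the component built for $s$. There are two cases.

*Case 1: from $s'$, $\pi$ leaves for $L_1$ with probability at most $\delta$.* Then it avoids the reward $0$ with probability at most $2^{-j-1}+\delta$. Since $L_1$ can be reached with probability at least $1-\delta$, the state $s'$ has rank $j+1$.

*Case 2: from $s'$, $\pi$ leaves for $L_2$ with probability at most $\delta$.* Every episode through $L_1$ has $u\le r$, so

$$J^\pi(s')\le\delta+r(2^{-j}+\delta).$$

Since either target can be reached from $s'$, we also have $J^*(s')\ge(1-k\delta)M$. As $2^{-j}\le2M$, the new predecessor of $s'$ is bad.

This completes the induction. A state of rank $k$ is itself bad, because $2^{-k}\le x^2\le2xr$. Thus there is an MDP on which every memoryless policy has a bad state. Letting $\delta\to0$, every attainable guarantee satisfies

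$$f(x)\le2xr\le4kx^2\le12x^2\log_2\frac1x\le18x^2\ln\frac1x.\qquad∎$$
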